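# A Sharp Noise Threshold for Conditional-Mean Extraction of Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional-mean ICA alternates between averaging the observations over the estimated positive support of a source and re-estimating that support. This note asks when the iteration ends at the source favoured by its initialization. For orthogonal mixtures of $n\ge3$ symmetric binary sources in white Gaussian noise, it does so when there is enough noise. In the large-sample limit, every initial extractor with a single dominant source converges to that source if and only if the signal-to-noise ratio (SNR) is at most $4.923\ldots$ (about 6.92 dB), whatever $n$. The same condition is necessary and sufficient for the L1-norm criterion to have no spurious local maxima. Missing noise can be supplied as a Gaussian dither. Strictly below the critical SNR, a sample size proportional to $n$ suffices when the dominant source leads by a fixed margin. A support estimate with a fixed fraction above $3/4$ of correct indices then leads to the desired source. Its errors may depend arbitrarily on the sources, though not on the sensor noise. No method can lower the value $3/4$.

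*Keywords:* Independent component analysis, conditional statistics, L1-norm criterion, spurious solutions, dither.

## 1. Introduction

Zarzoso, Martín-Clemente and Hornillo-Mellado [1] showed that a source can be extracted from a whitened mixture by averaging the observations over its positive support. They also proposed to refine an uncertain support iteratively. For noiseless binary sources, their analysis predicts success once more than half of the indices are correct, but it does not account for support errors that depend on the interfering sources. The iteration was later related to the L1-norm principal component algorithm of [2], see [3]. For binary data, criteria of this kind have spurious optima, known from decision-directed equalization [4] and from the Hopfield memory [5, 6]. In the latter setting, Komlós and Paturi [7] proved that a fraction $0.024$ of arbitrary errors can be corrected at low load.

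Spurious optima are usually excluded by a unimodality argument applied to each pair of coordinates, as in [8, 9]. For noisy binary sources, this argument works up to an SNR of 0 dB and no further. The closest indication of what happens beyond is due to Amit, Gutfreund and Sompolinsky [5]. In a network with logistic noise, they found that the equal mixture of three patterns is the first spurious state to become stable as the noise decreases. We know of no proof covering all mixtures, for either logistic or Gaussian noise. Dither has been used to improve sign-based equalizers in [10].

The present work finds the exact noise level at which the conditional-mean iteration becomes globally reliable. Section 2 sets up the model and defines this level, taking the three-source mixture of [5] as the candidate obstruction. Section 3 proves the main inequality, by estimating an integral of a product of cosines in the tradition of [11]. Section 4 deduces the sharp threshold, and Section 5 treats finite samples and arbitrary support errors. Sections 6 and 7 contain a discussion and conclusions.

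## 2. Source Extraction from Noisy Decisions

We add sensor noise to the whitened model of [1]:

$$\mathbf z(t)=\mathbf Q\mathbf x(t),\qquad \mathbf x(t)=\mathbf s(t)+\sigma_1\mathbf v(t),\qquad t=1,\dots,T. \tag{1}$$

A scalar dither $\xi(t)$, drawn once, is also allowed. Two assumptions are made:

A1) The matrix $\mathbf Q\in\mathbb R^{n\times n}$ is orthogonal, and the $s_i(t)$ are independent and uniform on $\{-1,1\}$.

A2) The $v_i(t)$ and $\xi(t)$ are standard Gaussian, and independent of each other and of the sources.

A support estimate is encoded by labels $\ell(t)=\pm1$. The averaging step is written in the signed form of [1, eqn. (5)].

**Algorithm 1**

*Step 1.* Choose the initial labels.

*Step 2.* Compute $\frac1T\sum_t\ell(t)\mathbf z(t)$, and normalize it to a unit vector $\mathbf w$.

*Step 3.* Set $\ell(t)=1$ if $\mathbf w^{\mathrm T}\mathbf z(t)+\sigma_2\xi(t)>0$, and $\ell(t)=-1$ otherwise.

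*Step 4.* Return to Step 2.

The method of [1] is the case $\sigma_2=0$. We put $\sigma^2=\sigma_1^2+\sigma_2^2>0$ and call $1/\sigma^2$ the SNR. Positive constants $c,C$ may change from line to line. They depend on the noise levels but never on $n$ or $T$.

The global vector $\mathbf u=\mathbf Q^{\mathrm T}\mathbf w$ gives the weight of each source in the output. In the large-sample limit, its update is

$$\mathbf M(\mathbf u)=\frac{\mathbf G(\mathbf u)}{\|\mathbf G(\mathbf u)\|},\qquad \mathbf G(\mathbf u)=\mathrm E\{\mathbf x\operatorname{sign}(\mathbf u^{\mathrm T}\mathbf x+\sigma_2\xi)\}.$$

Let $h(y)=\mathrm E|y+\sigma\xi|$, so that $h''$ is twice the $N(0,\sigma^2)$ density. Define

$$J(\mathbf u)=\mathrm E\,h(\mathbf u^{\mathrm T}\mathbf s),\qquad \mathbf F=\nabla J.$$

For $\sigma_2=0$ and unit $\mathbf u$, $J$ is the L1-norm criterion $\mathrm E|\mathbf w^{\mathrm T}\mathbf z|$. Gaussian integration by parts gives

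$$\mathbf G=\mathbf F+\beta\mathbf u,\qquad \beta=\sigma_1^2\,\mathrm E\,h''(\mathbf u^{\mathrm T}\mathbf s). \tag{2}$$

These maps commute with permutations and sign changes. Hence we may take $\mathbf u$ *ordered*, meaning $\|\mathbf u\|=1$ and $u_1\ge u_2\ge\dots\ge0$.

For $a\ge b\ge0$, write $d=a-b$, $D=a+b$ and $\operatorname{sinc}x=(\sin x)/x$, and set

$$K_{a,b}(\omega)=\frac{3}{2ab}\,[\operatorname{sinc}d\omega-\operatorname{sinc}D\omega].$$

Quotients are extended by continuity where a denominator vanishes.

**Proposition 1.** *If $\mathbf u$ is ordered, then so is $\mathbf M(\mathbf u)$, and $c\le G_i/u_i\le C$. For $i<j$,*

$$\frac{G_i}{u_i}-\frac{G_j}{u_j}=\frac{F_i}{u_i}-\frac{F_j}{u_j}=\frac{2}{3\pi}(u_i^2-u_j^2)\,I_{ij}, \tag{3}$$

*where*

$$I_{ij}=\int_0^\infty K_{u_i,u_j}(\omega)\,e^{-\sigma^2\omega^2/2}\prod_{k\ne i,j}\cos(u_k\omega)\,\mathrm d\omega .$$

*Proof.* Averaging over $s_i$ gives $F_i/u_i=\mathrm E\,h''(u_iU+\sum_{k\ne i}u_ks_k)$, with $U$ uniform on $[-1,1]$. The argument of $h''$ has second moment at most 1. Jensen's inequality and (2) thus give the bounds on $G_i/u_i$.

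Let $a=u_i$ and $b=u_j$. Let $f$ be the density of $\sum_{k\ne i,j}u_ks_k+\sigma\xi$, and let $\Psi(y)=\int_{-y}^yf$. Averaging over $s_i,s_j$ gives

$$F_i+F_j=\Psi(D),\qquad F_i-F_j=\Psi(d)\ge0 .$$

So the order is preserved, and $bF_i-aF_j=\frac12[D\Psi(d)-d\Psi(D)]$. Inserting $\Psi(y)=\frac{2y}{\pi}\int_0^\infty\operatorname{sinc}(y\omega)\hat f(\omega)\,\mathrm d\omega$ yields (3). $\square$

Thus source $i$ gains on a weaker source $j$ exactly when $I_{ij}>0$. Consider the three-source mixture

$$\mathbf u^\circ=(1,1,1,0,\dots,0)^{\mathrm T}/\sqrt3 .$$

With $a=1/\sqrt3$ and $\tau=a/\sigma$, Fourier inversion gives

$$I_{12}(\mathbf u^\circ)=\frac{3\pi}{2a^2}\Big[f(0)-\frac{\Psi(2a)}{4a}\Big]=\frac{3\pi}{8a^3}H(\tau),\qquad H(\tau)=4\tau\phi(\tau)-\Phi(\tau)-\Phi(3\tau)+1, \tag{4}$$

where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function.

We have $H(0)=0$, $H(\infty)=-1$ and $H'=\phi(\tau)(3-4\tau^2-3e^{-4\tau^2})$. The last factor is concave in $\tau^2$, and it vanishes at zero with positive slope. Hence $H$ has one positive root $\tau_*$, and is negative beyond it. The critical noise level is

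$$\sigma_*=\frac1{\sqrt3\,\tau_*}\approx0.4507,\qquad \frac1{\sigma_*^2}\approx4.923 .$$

Put $\lambda=\sigma_*^2/2$. The values $H(1.28)\approx6.7\times10^{-4}$ and $H(1.282)\approx-5.8\times10^{-4}$ give

$$1/\pi^2<\lambda<0.1018 . \tag{5}$$

Only these bounds are used in the numerical estimates below.

## 3. Theoretical Analysis of a Single Iteration

This section shows that no mixture is worse than $\mathbf u^\circ$.

**Proposition 2.** *Let $\sigma\ge\sigma_*$ and let $\mathbf u$ be ordered.*

*(a) $I_{12}\ge c\min(1,\sigma^2-\sigma_*^2)$. Moreover, $I_{12}>0$ unless $\sigma=\sigma_*$ and $\mathbf u=\mathbf u^\circ$.*

*(b) There is $a_0>0$, independent of $n$, such that $I_{1j}\ge c$ for all $j\ge2$ whenever $u_2\le u_1/2$ or $u_1\le a_0$.*

The proof compares the integrand with its form at $\mathbf u^\circ$. Each departure from $\mathbf u^\circ$ introduces a factor that damps the negative part of the integral faster than the positive part. Four lemmas make this precise. They use the elementary facts that $\operatorname{sinc}$ is $\frac12$-Lipschitz, that $\operatorname{sinc}x\ge-0.22$, and that $\operatorname{sinc}x\le0.16$ for $x\ge\pi$.

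**Lemma 1.** *For $a\ge b\ge0$ and $\omega>0$:*

*(i) $\omega^2-(a^2+b^2)\omega^4/10\le K_{a,b}$, and $|K_{a,b}|\le\omega^2$.*

*(ii) If $b\ge1$, then $K_{a,b}\ge K_{1,1}-(a^2+b^2-2)\omega^4/10$.*

*(iii) $K_{a,b}\le6(1-\operatorname{sinc}D\omega)/D^2$, and this bound decreases with $D$.*

*(iv) If $D\omega\ge\pi$, then $K_{a,b}\ge-0.57/(ab)$.*

*(v) If $d>0$, then $|K_{a,b}|\le3d^{-2}\sqrt{1+(d\omega)^{-2}}$.*

*Proof.* Differentiating $\operatorname{sinc}(y\omega)$ with respect to $y^2$ gives

$$K_{a,b}(\omega)=\omega^2\int_0^1\kappa(y_\theta\omega)\,\mathrm d\theta,\qquad y_\theta^2=(1-\theta)d^2+\theta D^2,$$

where

$$\kappa(x)=\frac{3(\operatorname{sinc}x-\cos x)}{x^2}=\frac34\int_{-1}^1(1-p^2)\cos(xp)\,\mathrm dp .$$

The integral form shows that $\kappa(0)=1$, $|\kappa|\le1$ and $|\kappa(x)-\kappa(x')|\le|x^2-x'^2|/10$. The mean of $y_\theta^2$ is $a^2+b^2$, and $y_\theta^2\ge4\theta$ if $b\ge1$. This proves (i) and (ii). The Cauchy–Schwarz bound $|\operatorname{sinc}x-\cos x|\le\sqrt{1+x^{-2}}$ gives (v).

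The function $q(x)=(1-\operatorname{sinc}x)/x^2$ is decreasing, because $3\sin x<x(2+\cos x)$ for $x>0$. Hence

$$\operatorname{sinc}d\omega-\operatorname{sinc}D\omega=\omega^2[D^2q(D\omega)-d^2q(d\omega)]\le4ab\,\omega^2q(D\omega),$$

which is (iii). Part (iv) follows from the bounds on $\operatorname{sinc}$. $\square$

Let $m(\omega)=\lambda\omega^2-\log\cos\omega$ on $[0,\pi/2)$. We call $\chi$ a *damping factor of size* $V\ge0$ if

D1) $\chi(\omega)\ge e^{-Vm(\omega)}$ for $0\le\omega<\pi/2$;

D2) $|\chi(\omega)|\le e^{-0.8V}$ for $\omega\ge\pi/2$;

D3) $1-e^{0.8V}\chi(\omega)\le V\omega^2$ for $\omega\ge3\pi/2$.

A product of damping factors is a damping factor, and the sizes add. For D3 this follows from

$$1-z_1z_2\le(1-z_1)+(1-z_2),\qquad z_1,z_2\le1 . \tag{6}$$

**Lemma 2.** *For $0\le u\le1$, the function $\chi(\omega)=\cos(u\omega)e^{-\lambda u^2\omega^2}$ is a damping factor of size $u^2$. For $\eta\ge0$, the function $e^{-\eta\omega^2/2}$ is one of size $\eta$.*

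*Proof.* The second claim follows from $m(\omega)\ge\omega^2/2$ and $\pi^2/8>0.8$. For the first, D1 holds because $m(\omega)/\omega^2$ is increasing.

For D2, put $x=u\omega$. If $x\le\pi/2$, then $|\chi|\le e^{-x^2/2}\le e^{-\pi^2u^2/8}$. If $\pi/2\le x\le\pi$, then

$$-\log|\chi|\ge\lambda x^2+\frac{(\pi-x)^2}{2}\ge\frac{\lambda\pi^2}{1+2\lambda}>0.8 .$$

If $x\ge\pi$, then $-\log|\chi|\ge\lambda\pi^2>1$.

For D3, if $\chi\ge0$ the left side is at most $1-\chi\le(\frac12+\lambda)x^2$. If $\chi<0$, then $x>\pi/2$, and the left side is at most $2<x^2$. $\square$

**Lemma 3.** *Let $a\ge b\ge1$ and $\delta=a^2+b^2-2\le2$. Then*

$$\chi_0=\frac{K_{a,b}}{K_{1,1}}\,e^{-\lambda\delta\omega^2}$$

*is a damping factor of size $\delta/2$.*

*Proof.* On $[0,\pi/2)$ we have $0<\cos\omega\le1-0.4\omega^2$. By Lemma 1(i)–(ii) and Bernoulli's inequality,

$$\frac{K_{a,b}}{K_{1,1}}\ge1-\frac{\delta\omega^2}{10-2\omega^2}\ge\Big(\frac{1-0.4\omega^2}{1-0.2\omega^2}\Big)^{\delta/2}\ge\big(e^{0.2\omega^2}\cos\omega\big)^{\delta/2}.$$

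Since $\lambda<0.2$, this gives D1.

For $\omega\ge\pi/2$ we have $K_{1,1}=\frac32(1-\operatorname{sinc}2\omega)\ge1.26$. Lemma 1(iii)–(iv) then gives $|K_{a,b}|\le K_{1,1}$. This proves D2 for $\omega\ge2$, where $\lambda\omega^2>0.4$.

Now let $\pi/2\le\omega\le2$. Since $2\le D\le\sqrt8$, we have $\pi\le2\omega\le D\omega<2\pi$. On $[\pi,2\pi]$ the function $(1-\operatorname{sinc}x)/x$ is decreasing, as its derivative has the sign of $2\sin x-x(1+\cos x)$. Lemma 1(iii)–(iv) therefore gives $|K_{a,b}|\le(2/D)K_{1,1}$.

From $(a^2-1)(b^2-1)\ge0$ we get $D\ge1+\sqrt{1+\delta}$. The function $\log\frac{1+\sqrt{1+\delta}}2$ is concave, vanishes at 0, and exceeds $0.3$ at 2. So $2/D\le e^{-0.15\delta}$. As $\lambda\omega^2>0.25$, D2 follows.

Finally, $d+D-2=2(a-1)\le\delta$ and $ab-1\le\delta/2$, so

$$\tfrac23(K_{1,1}-K_{a,b})\le\tfrac12(d+D-2)\omega+1.22\Big(1-\frac1{ab}\Big)\le\delta\Big(\frac\omega2+0.61\Big).$$

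For $\omega\ge3\pi/2$, apply (6) to $K_{a,b}/K_{1,1}$ and $e^{-(\lambda\omega^2-0.4)\delta}$. We obtain

$$1-e^{0.4\delta}\chi_0\le\delta(0.6\omega+0.73+\lambda\omega^2)\le\delta\omega^2/2,$$

which is D3. $\square$

The damping factors will multiply one of two reference functions,

$$W_0=\omega^2\cos\omega\;e^{-4\lambda\omega^2},\qquad W_1=K_{1,1}(\omega)\cos\omega\;e^{-3\lambda\omega^2}.$$

By (4) and a change of scale, the definition of $\sigma_*$ says that

$$\int_0^\infty W_1\,\mathrm d\omega=0 . \tag{7}$$

Write $X_i(V)=\int_0^{\pi/2}W_ie^{-Vm}\,\mathrm d\omega$.

**Lemma 4.** *For $i=0,1$ and $V\ge0$,*

$$X_i(V)\ge e^{-0.74V}X_i(0),\qquad X_i(V)\ge c(1+V)^{-3/2}.$$

*Furthermore, $X_0(0)>0.305$, $X_1(0)>0.23$ and $\int_{3\pi/2}^\infty\omega^2|W_1|\,\mathrm d\omega<0.008$.*

*Proof.* On $(0,\pi/2)$, the ratio $W_0/(\sin^2\omega\cos\omega)$ has logarithmic derivative $2(1/\omega-\cot\omega)-8\lambda\omega$. This is negative, because $(1/\omega-\cot\omega)/\omega$ increases to $4/\pi^2<4\lambda$.

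Next, put $y=\omega^2$ and $k(y)=K_{1,1}/\omega^2=1-y/5+2y^2/105-\cdots$. For $y\le\pi^2/4$, the alternating series gives $k'\le-1/5+4y/105<-0.105$, while $0<k\le1$. So $W_1/W_0=ke^{\lambda y}$ decreases, and is at least $6e^{1/4}/\pi^2>0.78$.

Both weights thus have a decreasing ratio to the probability density $3\sin^2\omega\cos\omega$. Since $m$ is increasing, its mean under either normalized weight is at most

$$\int_0^{\pi/2}3m(\omega)\sin^2\omega\cos\omega\,\mathrm d\omega=\frac43-\log2+\lambda\Big(\frac{\pi^2}4-\frac{14}9\Big)<0.74 .$$

Jensen's inequality gives the first bound. For the second, integrate only over $\omega\le(1+V)^{-1/2}$, where $m(\omega)\le\omega^2$ and $W_i\ge c\omega^2$.

The integrals of $\omega^2\cos\omega$ and $\omega^4\cos\omega$ over $[0,\pi/2]$ are

$$A=\frac{\pi^2}{4}-2\approx0.4674,\qquad B=\frac{\pi^4}{16}-3\pi^2+24\approx0.4793 .$$

By Jensen's inequality, $X_0(0)\ge Ae^{-4\lambda B/A}>0.305$. Hence $X_1(0)>0.78\times0.305>0.23$.

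For $\omega=3\pi/2+p$ with $p\ge0$, we have $K_{1,1}\le1.66$ and $|\cos\omega|\le p$. The function $\log(\omega^2e^{-3\omega^2/\pi^2})$ is concave, with slope $-23/(3\pi)$ at $p=0$. The last integral is therefore at most

$$1.66\cdot\frac{9\pi^2}{4}\,e^{-27/4}\Big(\frac{3\pi}{23}\Big)^2<0.008 .\qquad\square$$

*Proof of Proposition 2.* Divide all weights and $\sigma$ by a length $L\le1$. The integral $I_{1j}$ then equals $L^{-3}\tilde I$, where $\tilde I$ is the same integral for the rescaled quantities $\tilde u_k=u_k/L$ and $\sigma/L$. Since $\|\mathbf u\|=1$, the rescaled Gaussian factor is

$$e^{-\eta\omega^2/2}\prod_ke^{-\lambda\tilde u_k^2\omega^2},\qquad \eta=\frac{\sigma^2-\sigma_*^2}{L^2}.$$

Write $a=\tilde u_1$ and $b=\tilde u_j$.

*Case 1: $u_k^2\le(u_1^2+u_j^2)/4$ for all $k\ne1,j$.* Take $L^2=(u_1^2+u_j^2)/4$. By Lemma 2,

$$\tilde I=\int_0^\infty K_{a,b}\,e^{-4\lambda\omega^2}\chi\,\mathrm d\omega,$$

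where $\chi$ is a damping factor of size $V=\eta+\sum_{k\ne1,j}\tilde u_k^2$. On $[0,\pi/2]$, Lemma 1(i) gives $K_{a,b}\ge\omega^2\cos\omega$. This interval thus contributes at least $X_0(V)$.

For $\omega\ge\pi/2$ we have $|K_{a,b}|\le1.34$. Indeed, $d^2+D^2=8$. If $d^2\le2.5$, then $D^2\ge5.5$ and $ab\ge3/4$, and Lemma 1(iii)–(iv) applies. Otherwise Lemma 1(v) applies. Also

$$\int_{\pi/2}^\infty e^{-4\lambda\omega^2}\mathrm d\omega<\frac\pi2\int_1^\infty e^{-x^2}\mathrm dx<0.22 .$$

By D2 and Lemma 4,

$$\tilde I\ge X_0(V)-0.295\,e^{-0.8V}\ge0.03\,X_0(V).$$

Since $L^2(1+V)\le2+\sigma^2$, Lemma 4 gives $I_{1j}\ge c$.

*Case 2: $j=2$ and $u_3^2>(u_1^2+u_2^2)/4$.* Take $L=u_3$, so that $a\ge b\ge1$ and $\delta=a^2+b^2-2<2$. By Lemmas 2 and 3, $\tilde I=\int_0^\infty W_1\chi\,\mathrm d\omega$, where $\chi$ is a damping factor of size

$$V=\frac\delta2+\sum_{k\ge4}\tilde u_k^2+\eta .$$

The interval $[0,\pi/2]$ contributes at least $X_1(V)$. Put $Z=e^{0.8V}\chi$. By (7),

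$$\int_{\pi/2}^\infty W_1Z=-X_1(0)-\int_{\pi/2}^\infty W_1(1-Z).$$

On $[\pi/2,3\pi/2]$ we have $W_1\le0$ and $Z\le1$. Beyond this interval, $0\le1-Z\le V\omega^2$. Hence, by Lemma 4,

$$\tilde I\ge X_1(V)-e^{-0.8V}\big[X_1(0)+0.008V\big]\ge X_1(V)\big[1-e^{-0.06V}(1+0.035V)\big]\ge(1-e^{-V/40})X_1(V).$$

Again $L^2(1+V)\le2+\sigma^2$, so $I_{12}\ge c\min(1,V)$. Now $V\ge\sigma^2-\sigma_*^2$, and $V=0$ only if $\sigma=\sigma_*$ and $\mathbf u=\mathbf u^\circ$. The two cases prove (a).

Case 1 also proves (b) when $u_2\le u_1/2$. Finally, take any sequence of dimensions, ordered vectors and indices $j$ with $u_1\to0$. The integrand of $I_{1j}$ tends to $\omega^2e^{-(1+\sigma^2)\omega^2/2}$ and is dominated by $\omega^2e^{-\sigma^2\omega^2/2}$. So $I_{1j}$ has a positive limit, which gives $a_0$. $\square$

*Remark.* If $\sigma\ge1$, each $s_k+\sigma v_k$ has a log-concave density. Then $f$ is unimodal and every $I_{ij}$ is nonnegative, which is the classical argument. For $\sigma<1$ this conclusion is false. As $\mathbf u\to\mathbf e_1$, the integral $I_{23}$ tends to a positive multiple of $1-1/\sigma^2$. A comparison valid for all pairs therefore cannot reach $\sigma_*$.

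## 4. Iterative Implementation

The ratio of the two largest weights now controls the whole iteration.

**Theorem 1.** *Assume A1–A2, $n\ge3$ and $\sigma>0$. The following are equivalent:*

*(a) $\sigma\ge\sigma_*$.*

*(b) For every unit vector $\mathbf u$ with a unique entry $u_j$ of largest modulus, the iterates of $\mathbf M$ converge to $\operatorname{sign}(u_j)\mathbf e_j$.*

*(c) The criterion $J$ has no local maximum on the unit sphere other than the vectors $\pm\mathbf e_j$.*

*Proof.* Assume (a), and let $\mathbf u$ be ordered. By (3), one iteration changes $\varrho=u_2/u_1$ into

$$\varrho'=\varrho\Big[1-\frac2{3\pi}(u_1^2-u_2^2)\frac{u_1}{G_1}I_{12}\Big]. \tag{8}$$

By Proposition 2(a) and continuity, the bracket is bounded away from 1 on each compact set $\{\varrho\le\varrho_0\}$ with $\varrho_0<1$. So $\varrho\to0$, which proves (b).

A local maximum of $J$ is a fixed point of $\mathbf M$. By (b), it is either a source or has $u_1=u_2$. In the second case, suppose first that $I_{12}>0$. Rotate $(u_1,u_2)$ so that $u_1$ increases. The derivative of $J$ is $u_2F_1-u_1F_2$, which by (3) and continuity is positive just after the start. So the point is not a local maximum.

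There remains $\mathbf u^\circ$ at $\sigma=\sigma_*$. Along the unit vectors $(a,b,b,0,\dots,0)$ with $a>b>0$, we have $\mathrm dJ/\mathrm da=a(F_1/a-F_2/b)>0$. This proves (c).

Now let $\sigma<\sigma_*$, and put $a=1/\sqrt3$ and $\tau=a/\sigma>\tau_*$. By symmetry, $\mathbf F(\mathbf u^\circ)=\mu\mathbf u^\circ$, with

$$\mu=\frac{\Psi(2a)}{2a}=\frac{\Phi(\tau)+\Phi(3\tau)-1}{2a}.$$

Consider $\nabla^2J=\mathrm E\{\mathbf s\mathbf s^{\mathrm T}h''(\mathbf u^{\circ\mathrm T}\mathbf s)\}$ on the tangent space. The vectors $\mathbf e_1-\mathbf e_2$ and $\mathbf e_2-\mathbf e_3$ have eigenvalue $h''(a)=2\tau\phi(\tau)/a$. Each $\mathbf e_k$ with $k\ge4$ has eigenvalue $\mathrm E\,h''(\mathbf u^{\circ\mathrm T}\mathbf s)\le h''(a)$, since $|\mathbf u^{\circ\mathrm T}\mathbf s|\ge a$.

As $H(\tau)<0$, we have $h''(a)<\mu$. So $\mathbf u^\circ$ is a strict local maximum, and (c) fails. The derivative of $\mathbf M$ on the tangent space is

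$$\frac{\nabla^2J+\beta\mathbf I}{\mu+\beta}, \tag{9}$$

whose norm is less than 1. So $\mathbf u^\circ$ attracts a neighbourhood, and (b) fails. $\square$

## 5. Finite Sample Size and Support Errors

We now let Algorithm 1 reuse one block of $T$ samples. Let $\mathbf u^{(k)}$ be the global vector after $k$ passes through Step 2. A parameter $N\ge n$ sets the confidence level.

**Theorem 2.** *Assume A1–A2, and fix $\sigma_1$, $\sigma_2$ with $\sigma>0$, and $\gamma\in(0,1)$. There are $\alpha,\epsilon,C_0>0$, depending only on these parameters, such that the following holds with probability at least $1-e^{-N}$ whenever $3\le n\le N\le\alpha T$.*

*(a) If $\sigma>\sigma_*$, every initial support with $|u^{(1)}_j|\ge\max_{i\ne j}|u^{(1)}_i|+\gamma$ gives*

$$\big\|\mathbf u^{(k)}-\operatorname{sign}(u_j^{(1)})\mathbf e_j\big\|\le C_0\sqrt{N/T}\qquad\text{for all }k\ge C_0\log(T/N).$$

*(b) If $\sigma<\sigma_*$, every initial support with $\|\mathbf u^{(1)}-\mathbf u^\circ\|\le\epsilon$ gives $\|\mathbf u^{(k)}-\mathbf u^\circ\|\le\epsilon$ for all $k$. Here $\epsilon<1/2$.*

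*Proof. Uniform approximation.* Let $\ell_{\mathbf u}(t)$ be the labels produced by Step 3. For a unit vector $\mathbf p$, put

$$\Delta=\sup_{\|\mathbf u\|=1}\Big|\sum_t\big[\mathbf p^{\mathrm T}\mathbf x(t)\,\ell_{\mathbf u}(t)-\mathbf p^{\mathrm T}\mathbf G(\mathbf u)\big]\Big|,\qquad S^2=\sum_t(\mathbf p^{\mathrm T}\mathbf x(t))^2 .$$

Symmetrization gives $\mathrm Ee^{\theta\Delta}\le\mathrm Ee^{2\theta\Delta'}$ for $\theta>0$. Here $\Delta'$ is the same supremum with the centring removed and independent random signs inserted.

The labels come from half-spaces in $\mathbb R^{n+1}$. Under any probability measure, this class has $L^2$ covering numbers at most $(2/\varepsilon)^{Cn}$ for $0<\varepsilon<1$ [12, Ch. 8]. Apply this to the measure with weights $(\mathbf p^{\mathrm T}\mathbf x(t))^2/S^2$. Dudley's entropy bound then shows that the mean of $\Delta'$, given the data, is at most $C\sqrt n\,S$. By the bounded differences inequality, for $\theta\le c$,

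$$\mathrm Ee^{\theta\Delta}\le\mathrm E\,e^{C\theta\sqrt nS+2\theta^2S^2}\le\mathrm E\,e^{Cn+C\theta^2S^2}\le e^{Cn+C\theta^2T}.$$

The last step uses the sub-Gaussianity of $\mathbf p^{\mathrm T}\mathbf x$.

Take $\theta=\sqrt{N/T}$. Apply Markov's inequality and a union bound over a $\frac12$-net of at most $5^n$ vectors $\mathbf p$. Since $\|\mathbf G\|\ge c$, with probability at least $1-e^{-N}$ the sample update $\hat{\mathbf M}$ satisfies

$$\sup_{\|\mathbf u\|=1}\|\hat{\mathbf M}(\mathbf u)-\mathbf M(\mathbf u)\|\le C\sqrt{N/T}. \tag{10}$$

*Local behaviour.* The derivatives of $h$ are bounded, and $\mathrm E|\mathbf p^{\mathrm T}\mathbf s|^3\le C$. By (2), the first two derivatives of $\mathbf M$ are therefore bounded independently of $n$. At $\mathbf e_j$, the derivative (9) has norm

$$\frac{h''(1)+\beta}{h'(1)+\beta}<1,$$

because $h'$ is strictly concave on $[0,1]$ and $h'(0)=0$. So $\mathbf M$ contracts towards $\mathbf e_j$ in a ball whose radius and contraction rate do not depend on $n$. The same holds at $\mathbf u^\circ$ when $\sigma<\sigma_*$.

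For small $\alpha$, (10) shows that $\hat{\mathbf M}$ maps these balls into themselves. It also brings the iterates within $C\sqrt{N/T}$ of the centre in $C\log(T/N)$ steps. This proves (b).

*Reaching the ball.* Let $\sigma>\sigma_*$, and follow $\mathbf M$ from an ordered vector with $u_1-u_2\ge\gamma$. If $u_1\le a_0$, Proposition 2(b) gives $G_i/u_i\le G_1/u_1$ for all $i$, so $u_1$ does not decrease. Otherwise its next value is at least $ca_0$, by Proposition 1. Hence $u_1\ge a_1=\min(\gamma,ca_0)$ throughout.

Initially $\varrho\le1-\gamma$. By (8) and Proposition 2(a), each step multiplies $\varrho$ by at most $1-ca_1^2\gamma$. Once $\varrho\le1/2$, Proposition 2(b) shows that each step multiplies every ratio $u_i/u_1$, $i\ge2$, by at most $1-ca_1^2$. The Euclidean norm of these ratios is at most $1/a_1$.

So the iterates of $\mathbf M$ come within half the radius of the ball around $\mathbf e_1$ after $k_0$ steps, with $k_0$ independent of $n$. By (10) and the Lipschitz bound on $\mathbf M$, the sample iterates stay within $C^{k_0}\sqrt{N/T}$ of them until then. For small $\alpha$ they enter the ball as well, which proves (a). $\square$

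As in [1], the quality of a support is measured by its correct classification ratio $r$. Here $r$ is the fraction of indices with $\ell(t)=s_1(t)$.

**Corollary.** *Assume A1–A2. Let the initial labels depend arbitrarily on the sources but be independent of the sensor noise. The following statements hold with probability at least $1-Ce^{-N}$ when $3\le n\le N\le\alpha T$ and $\alpha$ is small enough.*

*(a) If $\sigma>\sigma_*$ and $r\ge3/4+\gamma$, the conclusion of Theorem 2(a) holds with limit $\mathbf e_1$. Here $\alpha$ may depend on $\gamma>0$.*

*(b) If $0<\sigma<\sigma_*$, there is $r_0>3/4$ such that some initial support with $r\ge r_0$ is trapped near $\mathbf u^\circ$.*

*Proof.* Let $\mathbf g=\frac1T\sum_t\ell(t)\mathbf s(t)$. The noise adds to $\mathbf g$ a $N(\mathbf 0,\sigma_1^2\mathbf I/T)$ vector, whose norm is at most $C\sqrt{N/T}$. Also, $\frac1T\sum_t\mathbf s(t)\mathbf s(t)^{\mathrm T}$ is within $C\sqrt{N/T}$ of $\mathbf I$ in operator norm [12, Ch. 4]. Both facts hold with the stated probability.

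It follows that $\|\mathbf g\|\le2$ and, for $j\ge2$,

$$g_1\pm g_j=\frac1T\sum_t(1\pm s_1s_j)-\frac2T\sum_{t:\,\ell\ne s_1}(1\pm s_1s_j)\ge4r-3-C\sqrt{N/T}.$$

After the noise is added and the vector is normalized, the first weight leads by at least $\gamma$. This gives (a).

For (b), take $\ell=s_1$ on a small fixed fraction $\zeta$ of the indices, and $\ell=\operatorname{sign}(s_1+s_2+s_3)$ elsewhere. Up to errors $C\sqrt{N/T}$, we have $r=3/4+\zeta/4$ and

$$\mathbf g=\zeta\mathbf e_1+\tfrac12(1-\zeta)(\mathbf e_1+\mathbf e_2+\mathbf e_3).$$

For small $\zeta$ and $\alpha$, Theorem 2(b) applies. $\square$

*Remark.* No method can lower the value $3/4$. Take labels equal to $s_1$ on one half of the block and to $s_2$ on the other half. Their ratio tends to $3/4$ for both sources. Exchanging these two sources, together with the corresponding noise components and columns of $\mathbf Q$, leaves the data unchanged. The desired source therefore cannot be identified.

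## 6. Discussion

The recursion in [1, eqn. (16)] assigns a variance of order $n/T$ to the interference. This is appropriate when the support errors are unrelated to the interferers. Errors made by Step 3, however, are caused by the interferers, and they can reproduce themselves. Theorem 1 gives the exact noise level at which no such pattern of errors remains stable.

At an SNR above the critical value, adding a dither with $\sigma_2^2>\sigma_*^2-\sigma_1^2$ restores global convergence. The dither enters only the support decisions, and the extractor remains a first-order statistic. Taking $N=n$ in Theorem 2(a) gives an interference-to-signal ratio of order $1/T$ per interferer. This is the order obtained in [1, eqn. (12)] with a perfectly known support. When $\sigma_1=0$, the Corollary places no restriction on where the errors lie.

The threshold is exact, but the constants in Theorem 2 have not been optimized, and they deteriorate as $\sigma$ approaches $\sigma_*$. The proofs use binary sources and Gaussian noise. In particular, they do not establish the corresponding statement for the logistic noise of [5].

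## 7. Conclusions

For orthogonal mixtures of three or more symmetric binary sources, the large-sample conditional-mean iteration selects the dominant source from every untied start exactly when the SNR, including any Gaussian dither, is at most $1/\sigma_*^2$, about 6.92 dB. Strictly below this level, a sample size linear in the number of sources suffices to correct any fixed fraction below $1/4$ of support errors that are independent of the sensor noise. That fraction is optimal. Larger alphabets, complex-valued sources and the dither distribution of least power remain to be studied.
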